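\documentclass[review]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Global Controllability and the Addition of an Integrator: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of a theorem of Liu and Zhang: with unconstrained piecewise constant controls, a smooth system $\dot x=f(x,u)$ on a manifold is globally controllable if and only if its affine extension $\dot x=f(x,y)$, $\dot y=v$ is. Both implications come from one lemma. Its proof replaces a control by an approximation while keeping the target fixed, and observes that the initial point then slides along a submanifold which is already reachable. Only the inverse function theorem and the basic theory of ordinary differential equations are used. No orbit theorem, category argument or fixed point theorem is needed.
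\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec1}

A basic question about a control system is whether every state can be steered to every other. Kalman's rank test answers it for linear systems. In the nonlinear case no comparable test is available, and most of the known criteria are designed for affine systems
\begin{equation}\label{Eq1}
\dot x=f(x)+g(x)u.
\end{equation}
It is therefore useful that the question for a general smooth system
\begin{equation}\label{Eq2}
\dot x=f(x,u),\qquad u\in\R^m,
\end{equation}
can be reduced to the same question for a system of type \eqref{Eq1}. Liu and Zhang \cite{LZ} made this reduction by showing that global controllability is neither gained nor lost when an integrator is placed in front of the input.

Their theorem compares two classes of inputs for \eqref{Eq2}, the piecewise constant ones and the continuous piecewise affine ones. Such comparisons have a long history. Grasse and Sussmann \cite{GS} proved that controllability by bounded measurable controls implies controllability by piecewise constant ones (see also \cite{Sus87}). This line of work is built on normal reachability, that is, on reaching a point by a map of full rank in the switching times, which is obtained in \cite{Sus76,Gra} by a category argument. Jouan \cite{Jou} gave a simpler proof of the Grasse--Sussmann theorem, in which the map of full rank comes from Sussmann's integrability theorem for distributions \cite{Sus73}. The proof in \cite{LZ} quotes Jouan's theorem for one implication. For the other, it combines Jouan's main lemma with a foliation and a perturbation argument.

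These arguments first produce an open set of reachable points and then show that it survives a change of the controls. The purpose of this note is to show that both stages can be left out. We take a submanifold of largest dimension inside the reachable set, without asking what that dimension is. All the vector fields of the system are tangent to it and to its images under the admissible flows. As a result, the error made in approximating a control can be cancelled exactly by moving the initial point within the submanifold.

The ingredients are classical. The tangency argument is Krener's \cite{Kre}; Boscain, Cannarsa, Franceschi and Sigalotti \cite{BCFS} use a related argument, also without a rank condition, to pass from local to global controllability. The motion of the initial point is given by the variation formula (see \cite[Chapter 2]{AS}). Treating the speed of time as an extra control is a standard device of impulsive control \cite{BR}. Our contribution is to combine them into a direct proof of both implications.

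Section \ref{Sec2} sets out the definitions and two standard facts on differential equations. Section \ref{Sec3} states the theorem, with two examples that locate its difficulty. Section \ref{Sec4} contains the proof, and Section \ref{Sec5} concludes.

\section{Preliminaries and Notations}\label{Sec2}

We keep the setting of \cite{LZ}. In \eqref{Eq2}, the state lies in a smooth finite-dimensional manifold $M$ (connected, Hausdorff and second countable), and $f:M\times\R^m\to TM$ is smooth with $f(x,u)\in T_xM$. Vector fields are not assumed to be complete. Submanifolds are non-empty, embedded and without boundary, and a point is a submanifold of dimension $0$. Every submanifold is a closed subset of some open set.

Since several systems will occur, we give the definitions for an arbitrary smooth system on a manifold $Q$,
\begin{equation}\label{Eq3}
\dot q=F(q,w),\qquad q\in Q,\quad w\in\R^k.
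\end{equation}
A \emph{control} is a piecewise continuous function $w:[0,T]\to\R^k$, $T\ge0$. This means that it has finitely many discontinuities and finite one-sided limits; its values at finitely many times are disregarded. It \emph{steers} $q_0$ to $q_1$ if the solution of \eqref{Eq3} with $q(0)=q_0$ exists on $[0,T]$ and satisfies $q(T)=q_1$. The system is \emph{globally controllable} if every point can be steered to every point by a \emph{piecewise constant} control. We write $e^{tX}$ for the local flow of a vector field $X$, and $\bar A$ for the closure of a set $A\subset\R^k$.

The following two standard facts will be used.

\begin{itemize}
\item[(P1)] \emph{If $w:[0,T]\to\R^k$ steers $z$ to $q_1$ and $W$ is a neighborhood of $z$, then there is $\delta>0$ such that every control $w'$ on $[0,T]$ with $\|w'-w\|_\infty<\delta$ steers some point of $W$ to $q_1$.}

This is continuous dependence on the control, for the equation solved backward from $q_1$. It follows from Gronwall's inequality in finitely many charts along the trajectory (see \cite[Theorem 1]{Son}).

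\item[(P2)] \emph{Let $N$ be a submanifold which is closed in an open set $W\subset Q$. Let $Z_t(q)$ be a time-dependent vector field on an open subset of $[0,T]\times Q$, continuous together with its $q$-derivatives over each interval of a finite partition of $[0,T]$. If $Z_t$ is tangent to $N$ wherever it is defined, then an integral curve $c:[0,T]\to W$ with $c(0)\in N$ stays in $N$.}

Indeed, the set $\{t: c(t)\in N\}$ is closed. It is also open, because the equation can be solved locally within $N$ and solutions are unique.
\end{itemize}

\section{Main Result and Examples}\label{Sec3}

Placing an integrator in front of the input of \eqref{Eq2} gives the affine system
\begin{equation}\label{Eq4}
\dot x=f(x,y),\qquad \dot y=v,
\end{equation}
with state $(x,y)\in M\times\R^m$ and control $v\in\R^m$.

\begin{Theorem}[Liu and Zhang {\cite[Theorem 1]{LZ}}]\label{Thr1}
Let $f$ be smooth. Then system \eqref{Eq2} is globally controllable on $M$ if and only if system \eqref{Eq4} is globally controllable on $M\times\R^m$.
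\end{Theorem}

Neither implication holds for a single pair of endpoints, as the next two examples show. The first is adapted from \cite[Example 1]{BT}.

\begin{Example}\label{Ex1}
Let $\dot x_1=1$, $\dot x_2=(u-x_1)^2$. In the extended system, $v=1$ steers $(x_1,x_2,y)=(0,0,0)$ to $(1,0,1)$. In the original system, a control steering $(0,0)$ to $(1,0)$ must be $u(t)=t$ on $[0,1]$, which is not piecewise constant.
\end{Example}

\begin{Example}\label{Ex2}
Let $\dot x_1=1$, $\dot x_2=u$, $\dot x_3=(u^2-1)^2$. Applying $u=1$ and then $u=-1$, each for unit time, steers the origin to $(2,0,0)$. A continuous control that keeps $x_3=0$ is identically $1$ or identically $-1$, and so misses this point. Hence no trajectory of the extended system performs the same transfer of $x$.
\end{Example}

The proof below avoids this obstruction by first moving to a well-chosen point $z$. Every transfer that starts from $z$ can then be converted.

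\section{The Proof of the Main Result}\label{Sec4}

We deduce both implications from the following lemma. For closed $A$, its statement is contained in the theorem of Grasse and Sussmann (see \cite{GS} and \cite[Theorem 3]{Jou}), which we do not use.

\begin{Lemma}\label{Lem2}
Let $A\subset\R^k$. Suppose that in the smooth system \eqref{Eq3} every point can be steered to every point by a piecewise continuous control with values in $\bar A$. Then the same can be done by piecewise constant controls with values in $A$.
\end{Lemma}

\begin{proof}
Fix $q_0,q_1\in Q$, and let $R$ be the set of points to which $q_0$ can be steered by piecewise constant controls with values in $A$. We must show that $q_1\in R$. Let $d\ge0$ be the largest dimension of a submanifold contained in $R$.

\textbf{Step 1.} Every $d$-dimensional submanifold $S\subset R$ satisfies
\begin{equation}\label{Eq5}
F(p,a)\in T_pS\qquad\text{for all }p\in S,\ a\in\bar A.
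\end{equation}
By continuity it suffices to consider $a\in A$. If $F(p,a)\notin T_pS$, then the map $(t,q)\mapsto e^{tF(\cdot,a)}(q)$, $q\in S$, is an immersion at $(0,p)$. It therefore embeds a neighborhood of $(0,p)$ in $\R\times S$. The part of this neighborhood where $t>0$ is mapped onto a $(d+1)$-dimensional submanifold contained in $R$, which is impossible.

\textbf{Step 2.} Choose a $d$-dimensional submanifold $N\subset R$, an open set $W\supset N$ in which $N$ is closed, and a point $z\in N$. By hypothesis, some control $w:[0,T]\to\bar A$ steers $z$ to $q_1$, along a trajectory $\gamma$. Take $\delta$ from (P1). Since $w$ is uniformly continuous between its jumps, there is a piecewise constant $\tilde w:[0,T]\to A$ with $\|\tilde w-w\|_\infty<\delta$. Let $\Phi_t$ be the flow of \eqref{Eq3} under $\tilde w$ from time $0$ to time $t$. It is a diffeomorphism from its open domain $D_t\subset Q$ onto an open set, and $\Phi_t(N\cap D_t)\subset R$.

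For each $t\in[0,T]$, consider the control equal to $\tilde w$ up to time $t$ and to $w$ afterwards. By (P1), it steers some point $c(t)\in W$ to $q_1$. By uniqueness, its trajectory agrees with $\gamma$ on $[t,T]$. Thus $c(t)\in D_t$ and
\begin{equation}\label{Eq6}
\Phi_t(c(t))=\gamma(t).
\end{equation}
So $c(t)=\Phi_t^{-1}(\gamma(t))$ is a continuous, piecewise $C^1$ curve in $W$ with $c(0)=z$. Differentiating \eqref{Eq6} gives $\dot c=Z_t(c)$, where
\[
Z_t(q)=(\mathrm{d}_q\Phi_t)^{-1}\Big[F\big(\Phi_t(q),w(t)\big)-F\big(\Phi_t(q),\tilde w(t)\big)\Big],\qquad q\in D_t.
\]
If $q\in N\cap D_t$, then by \eqref{Eq5} both vectors in the bracket are tangent to $S=\Phi_t(N\cap D_t)$, and so $Z_t(q)\in T_qN$. Now (P2) gives $c(T)\in N$, and hence $q_1=\Phi_T(c(T))\in R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thr1}]
\emph{Sufficiency.} Let \eqref{Eq4} be globally controllable, and let $x_0,x_1\in M$. The $y$-component of a trajectory from $(x_0,0)$ to $(x_1,0)$ is a continuous control steering $x_0$ to $x_1$ in \eqref{Eq2}. By Lemma \ref{Lem2} with $A=\R^m$, system \eqref{Eq2} is globally controllable.

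\emph{Necessity.} Let \eqref{Eq2} be globally controllable. Consider on $M\times\R^m$ the system
\begin{equation}\label{Eq7}
\dot x=\tau f(x,y),\qquad \dot y=\eta,
\end{equation}
with control $(\tau,\eta)$, and put $A=(0,\infty)\times\R^m$. The values $(0,\eta)\in\bar A$ move $y$ to any desired position while $x$ stays fixed. The value $(1,0)$ moves $x$ along $f(\cdot,y)$ while $y$ stays fixed. By alternating the two, we can make $x$ follow any trajectory of \eqref{Eq2} with piecewise constant control, and then give $y$ any final value. So the hypothesis of Lemma \ref{Lem2} holds, and every point can be steered to every point in \eqref{Eq7} by a piecewise constant control with $\tau>0$.

Finally, for $\tau>0$, applying the constant control $(\tau,\eta)$ to \eqref{Eq7} for time $s$ has the same effect as applying $v=\eta/\tau$ to \eqref{Eq4} for time $\tau s$. Hence \eqref{Eq4} is globally controllable.
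\end{proof}

\begin{Remark}
The same proof allows bounded measurable controls in the hypothesis of Lemma \ref{Lem2}. One takes $\tilde w$ from a uniformly bounded sequence of piecewise constant $A$-valued controls converging to $w$ in $L^1$. On uniformly bounded sets of controls, (P1) holds for the $L^1$ distance, and in that distance the spliced controls of Step 2 are at least as close to $w$ as $\tilde w$ is. The curve $c$ is then absolutely continuous, and (P2) holds for Carath\'eodory solutions. This recovers, for smooth systems, the result of \cite{GS} quoted in Section \ref{Sec1}. It also shows that Theorem \ref{Thr1} is unchanged if either system is allowed bounded measurable controls.
\end{Remark}

\begin{Remark}
The proof in \cite{LZ} depends on Lemma 1 and Theorem 3 of \cite{Jou}. To prove these, one builds an invariant distribution, integrates it by \cite[Theorem 4.2]{Sus73}, and constructs a map of full rank. One then checks that the rank persists under approximation of the controls, and intersects dense open reachable sets of the system and of its time reversal. The necessity part of Theorem \ref{Thr1} takes a further perturbation argument in \cite{LZ}. None of these steps occurs above. We never need to know that $d=\dim Q$, and approximation serves only to keep the curve $c$ inside $W$, so no convergence of derivatives is required.
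\end{Remark}

\section{Conclusion}\label{Sec5}

We have given a self-contained proof that a smooth system with unconstrained inputs is globally controllable exactly when its extension by an integrator is. The proof rests on one observation: after the system has reached a submanifold of largest dimension in its reachable set, a small change of the control can be compensated by a displacement within that submanifold. Applied to the original system, this removes the integrator. Applied to the extension with a variable speed of time, it adds the integrator. The separate corollary of \cite{LZ} on bounded inputs has not been considered here.

\begin{thebibliography}{99}

\bibitem{LZ} Y. Liu, W. Zhang, Global controllability for general nonlinear systems, arXiv:2111.02645 (2021).

\bibitem{GS} K. A. Grasse, H. J. Sussmann, Global controllability by nice controls, in: H. J. Sussmann (Ed.), Nonlinear Controllability and Optimal Control, Dekker, New York, 1990, pp. 33--79.

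\bibitem{Sus87} H. J. Sussmann, Reachability by means of nice controls, in: Proceedings of the 26th IEEE Conference on Decision and Control, 1987, pp. 1368--1373.

\bibitem{Sus76} H. J. Sussmann, Some properties of vector field systems that are not altered by small perturbations, J. Differential Equations 20 (1976) 292--315.

\bibitem{Gra} K. A. Grasse, On accessibility and normal accessibility: the openness of controllability in the fine $C^0$ topology, J. Differential Equations 53 (1984) 387--414.

\bibitem{Jou} P. Jouan, Finite time and exact time controllability on compact manifolds, J. Math. Sci. 177 (2011) 402--410; arXiv:1004.5224.

\bibitem{Sus73} H. J. Sussmann, Orbits of families of vector fields and integrability of distributions, Trans. Amer. Math. Soc. 180 (1973) 171--188.

\bibitem{Kre} A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, SIAM J. Control 12 (1974) 43--52.

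\bibitem{BCFS} U. Boscain, D. Cannarsa, V. Franceschi, M. Sigalotti, Local controllability does imply global controllability, C. R. Math. 361 (2023) 1813--1822.

\bibitem{AS} A. A. Agrachev, Yu. L. Sachkov, Control Theory from the Geometric Viewpoint, Springer, 2004.

\bibitem{BR} A. Bressan, F. Rampazzo, On differential systems with vector-valued impulsive controls, Boll. Un. Mat. Ital. B (7) 2 (1988) 641--656.

\bibitem{Son} E. D. Sontag, Mathematical Control Theory, 2nd ed., Springer, 1998.

\bibitem{BT} L. Bourdin, E. Tr\'elat, Robustness under control sampling of reachability in fixed time for nonlinear control systems, arXiv:2006.10983 (2020).

\end{thebibliography}

\end{document}
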